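# DISCOUNTED GREEDY LOSS: CONVEX DECISION ALIGNMENT FOR EVERY MONOTONE SUBMODULAR UTILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision-Focused Learning (*DFL*) needs losses that can be minimized efficiently and whose excess risk bounds decision regret with a polynomial constant. For submodular utilities, convex losses of this kind were known only for special classes such as coverage functions. We introduce the *Discounted Greedy Loss* (*DGL*), which applies to every monotone submodular utility under every matroid constraint, and prove two main results. First, for fixed $\varepsilon>0$ and $m$ items, DGL is convex in a prediction of dimension $O(m\log m)$ and has unbiased gradients computable from realized utilities. Its excess risk bounds the regret against a $(1-1/e-\varepsilon)$ fraction of the optimum linearly, with a constant polynomial in $m$. DGL also induces a proper loss for generative models with the same guarantee. Second, every query-efficient convex or proper loss that is affine in the realized utilities needs a constant of at least $\exp(\Omega(\min\{\varepsilon^{-1/3},m^{1/40}\}))$. For such losses, a polynomial constant is therefore attainable at every ratio below $1-1/e$ and at no other ratio.

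## 1 INTRODUCTION

Advertising, recommendation and sensor placement require choosing a set of items before its utility is known. Decision-Focused Learning (*DFL*) trains a predictor for the quality of this choice (Wilder et al., 2019). For linear objectives, convex and consistent training losses are available (Elmachtoub & Grigas, 2022). For utilities with diminishing returns, the mean outcome no longer determines the best decision. This has led to methods that learn a conditional generative model and add a decision-aware term to its training objective (Wang et al., 2026; Zhao et al., 2026).

Our starting point is Cost-Weighted Cross-Entropy (*CWCE*; Anonymous, 2027). It is linear in the realized costs, and it is *proper*, meaning that the true distribution minimizes it. Its excess risk also bounds decision regret. However, both the analyzed loss and the constant in the bound are sums over all feasible decisions, of which there are exponentially many. Such constants can make a consistent loss useless for efficient learning (Osokin et al., 2017). We ask whether a loss can have the same properties with polynomial computation and a polynomial constant. We study monotone submodular utilities, which include the advertising and recommendation tasks used to evaluate CWCE. The natural benchmark is $1-1/e$ times the optimum, since polynomially many utility evaluations cannot guarantee a larger constant (Nemhauser & Wolsey, 1978).

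Earlier work answers the question for special classes. Coverage functions and sums of matroid rank functions have tractable concave relaxations (Dughmi et al., 2011; Karimi et al., 2017). For general submodular functions, the concave closure is NP-hard to evaluate (Vondrák, 2007). Continuous greedy (Calinescu et al., 2011) and non-oblivious local search (Filmus & Ward, 2014; Zhang et al., 2022) reach $1-1/e$, but they work with nonconcave objectives. Imitation of greedy (Ross et al., 2013) solves a sequence of learning problems, each defined by the preceding solutions, and does not give one convex or proper loss.

There is also a known obstruction. Dughmi & Vondrák (2011) show that a polynomial-query method that maximizes expected utility over a fixed family of randomized decisions cannot beat the ratio $m^{-\gamma}$, for some $\gamma>0$. We avoid it by separating the quantity that is optimized from the decision that is returned. The *Discounted Greedy Loss* (*DGL*) scores a whole trajectory of fractional decisions with geometrically decreasing weights, and the decision is read from the last point. The weights make the score concave. The trajectory has logarithmic length, so its last point still has inverse-polynomial weight.

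Our contributions are as follows. *(i)* We construct DGL. To our knowledge, it is the first efficiently computable convex loss with a polynomial regret bound for general monotone submodular maximization, at any constant ratio. *(ii)* We prove that it reaches every ratio below $1-1/e$, both for direct prediction and for joint training with a generative model. *(iii)* We prove that, among tractable losses affine in the realized utilities, the constant must be exponential in a power of $1/\varepsilon$. At the ratio $1-1/e$ itself, this separates general submodular utilities from coverage functions.

## 2 DECISION-FOCUSED LEARNING WITH SUBMODULAR UTILITIES

**Stochastic decision problem.** Let $\mathcal U$ be the set of monotone submodular functions $U:2^{[m]}\to[0,1]$ with $U(\emptyset)=0$. An input $x$ has an outcome $y\sim q(\cdot\mid x)$. The outcome determines a utility $u(y,\cdot)\in\mathcal U$, which can be evaluated on any subset once $y$ is observed. A conditional distribution $p$ has the expected-utility profile
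$$U_{p,x}:=\mathbb E_{y\sim p(\cdot\mid x)}\,u(y,\cdot)\in\mathcal U .$$
The feasible decisions $\mathcal Z$ are the independent sets of a matroid without loops. The basic example is $|z|\le b$, which by monotonicity also covers $|z|=b$. We write $\mathrm{OPT}(U)=\max_{z\in\mathcal Z}U(z)$ and $P=\operatorname{conv}\{\mathbf 1_z:z\in\mathcal Z\}$.

**Cost-weighted losses.** A *cost-weighted loss* consists of a set of predictions $\mathcal V$, a function $L:\mathcal V\times\mathcal U\to[-1,1]$ that is affine in its second argument, and a randomized decision rule $\psi:\mathcal V\to\mathcal Z$. Prediction $v$ incurs $L(v,u(y,\cdot))$ on outcome $y$, so its conditional risk is $L(v,U_{q,x})$. Its excess risk is
$$\Delta(v,U)=L(v,U)-\inf_{v'}L(v',U).$$
We seek the guarantee
$$\mathbb E\,U(\psi(v))\ \ge\ (1-1/e-\varepsilon)\,\mathrm{OPT}(U)-C\,\Delta(v,U)\qquad\text{for all }v\in\mathcal V,\ U\in\mathcal U. \tag{1}$$
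The normalization $|L|\le1$ prevents $C$ from being reduced by rescaling.

**Fractional decisions.** For $w\in\mathbb R_+^m$, let $R(w)$ contain each item $i$ independently with probability $1-e^{-w_i}$. The *Poisson extension* of $U$ is $F_U(w)=\mathbb E\,U(R(w))$.

We use one external result (Chekuri et al., 2010). There is a randomized polynomial-time map $\mathrm{Round}:P\to\mathcal Z$, independent of $U$, such that for every submodular $U$ the value $\mathbb E\,U(\mathrm{Round}(w))$ is at least the expected utility of a set containing each $i$ independently with probability $w_i$. Since $1-e^{-w_i}\le w_i$,
$$\mathbb E\,U(\mathrm{Round}(w))\ge F_U(w)\qquad(w\in P,\ U\in\mathcal U). \tag{2}$$

For coverage functions, $F_U$ is concave and $\max_PF_U\ge(1-1/e)\mathrm{OPT}(U)$ (Dughmi et al., 2011). On that class, $L=-F_U$ satisfies Eq. (1) with $\varepsilon=0$ and $C=1$. On $\mathcal U$, concavity fails.

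## 3 DISCOUNTED GREEDY LOSS FOR DECISION ALIGNMENT

Fix $\varepsilon\in(0,1/2]$ and set
$$\eta=\frac{\varepsilon}{6},\qquad r=\lceil\eta^{-1/2}\rceil,\qquad \rho=r+1,\qquad M=2\rho,\qquad T=\Big\lceil\frac{4M}{\eta}\ln\frac{2m}{\eta}\Big\rceil .$$

**Smoothed Utility.** Let $B$ have density proportional to $s^{r-1}$ on $[0,1+1/r]$. Then $\mathbb EB=1$ and $\mathbb EB^2=1+\frac1{r(r+2)}\le1+\eta$. Define
$$\Phi_U(w)=\mathbb E\,F_U(Bw).$$
Averaging along rays comes from non-oblivious local search (Filmus & Ward, 2014; Zhang et al., 2022). We use it to bound the curvature of $\Phi_U$ by its gradient.

**Damped Greedy Trajectory.** A prediction is a list $v=(v_1,\dots,v_T)\in\mathcal V:=P^T$ of fractional decisions. It generates a trajectory that does not depend on $U$:
$$w_{0,i}=\frac\eta m,\qquad \zeta_{t,i}=\frac{v_{t,i}}{T\,w_{t-1,i}},\qquad w_{t,i}=w_{t-1,i}\,\varphi(\zeta_{t,i}),\qquad \varphi(\zeta)=1+\frac{\zeta}{1+M\zeta}. \tag{3}$$
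With $M=0$ this would be the continuous greedy update $w_t=w_{t-1}+v_t/T$. The damping limits the relative growth of each coordinate, as in parallel greedy algorithms (Chekuri & Quanrud, 2019).

**Discounted Greedy Loss.** The loss and its decision rule are
$$L_{\mathrm{DG}}(v,U)=-\sum_{t=1}^T\eta^t\,\Phi_U(w_t),\qquad \psi(v)=\mathrm{Round}\Big(\frac{w_T}{1+\eta}\Big). \tag{4}$$
The loss is linear in $U$ and takes values in $[-1,0]$. The rule is well defined because $w_T\le\frac\eta m\mathbf 1+\frac1T\sum_tv_t$, the point $\frac1m\mathbf 1$ lies in $P$, and $P$ is down-closed.

Exponentially weighted functionals of trajectories are used to turn gradient flows into convex problems (Mielke & Stefanelli, 2011). Eq. (4) borrows this idea. Here the curvature comes from the recursion (3), without a separate dissipation term, and so adapts to the unknown utility.

**Integrating DGL with Generative Training.** For a conditional generative model $p$, let $v_p(x)$ be the minimum-norm minimizer of $L_{\mathrm{DG}}(\cdot,U_{p,x})$. Following the usual construction of a scoring rule from a decision problem (Grünwald & Dawid, 2004), set
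$$\mathcal L_{\mathrm{DG}}(p)=\mathbb E_{(x,y)\sim q}\,L_{\mathrm{DG}}\big(v_p(x),u(y,\cdot)\big),\qquad \mathcal L_{\mathrm{joint}}=\mathcal L_{\mathrm{DM}}+\lambda\,\mathcal L_{\mathrm{DG}} .$$
Here $\lambda>0$, and $\mathcal L_{\mathrm{DM}}$ is any distribution-matching objective minimized at $q$, such as the population diffusion loss.

## 4 THEORETICAL ANALYSIS

We first check that the large constant for CWCE is not an artifact of its analysis. We then state the guarantee for DGL and the lower bound. All proofs are in Appendix B.

### 4.1 AVERAGE PROFILE ALIGNMENT DOES NOT GUARANTEE DECISION QUALITY

For a positive cost $f$, CWCE is $-\sum_zf(y,z)\log\pi_p(z)$, where $\pi_p$ is the expected-cost profile of $p$ normalized to sum to one. Its decision minimizes expected cost under $p$.

**Proposition 4.1** (Negligible CWCE Excess Risk Permits a Vanishing Ratio)**.** *Let $m=b^2$ and $k=\lceil m^{1/4}\rceil$. Let the decisions be the $b$-subsets of $[m]$, with cost $f=2-u$. There are distributions $q,p$ for which the CWCE excess risk divided by $\binom mb$ is at most $3/(k+1)!$, while every $p$-optimal decision has true utility at most $4m^{-1/4}$ times the optimum.*

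Typical decisions reveal too little about good ones, as in optimization from samples (Balkanski et al., 2017). DGL instead evaluates the utility on sets that depend on the prediction.

### 4.2 A CONVEX LOSS CONTROLS REGRET WITH A POLYNOMIAL CONSTANT

**Theorem 4.2** (Convex Decision Alignment)**.** *For every matroid without loops, every $\varepsilon\in(0,1/2]$ and every $U\in\mathcal U$:*

*(a) $L_{\mathrm{DG}}(\cdot,U)$ is differentiable and convex on $P^T$.*

*(b) Its value and gradient have unbiased estimates, with all entries in $[-1,0]$, that use $(m+1)T$ evaluations of $U$.*

*(c) Eq. (1) holds with $C=mT\eta^{-T-1}$. In particular,*
$$\ln C=O\big(\varepsilon^{-3/2}\ln(1/\varepsilon)\ln(m/\varepsilon)\big).$$

For fixed $\varepsilon$, the prediction has dimension $O(m\log m)$ and $C$ is polynomial in $m$.

**Corollary 4.3** (Joint Excess Risk Controls Approximate Regret)**.** *For a predictor $x\mapsto v(x)\in P^T$, let*
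$$\mathrm{Regret}_\varepsilon(v)=\mathbb E\big[(1-1/e-\varepsilon)\mathrm{OPT}(U_{q,x})-U_{q,x}(\psi(v(x)))\big].$$
*Then $\mathrm{Regret}_\varepsilon(v)\le C\,\mathbb E_x\Delta(v(x),U_{q,x})$. Moreover, $q$ minimizes $\mathcal L_{\mathrm{DG}}$, and every generative model $p$ satisfies*
$$\mathrm{Regret}_\varepsilon(v_p)\le\frac C\lambda\big(\mathcal L_{\mathrm{joint}}(p)-\mathcal L_{\mathrm{joint}}(q)\big).$$

The first bound needs no generative model. If $v(x)\in P^T$ is affine in parameters from a convex set, training is a convex problem. The second bound shows that DGL can be added to generative training while keeping $q$ a population minimizer. By parts (a) and (b), projected stochastic gradient descent solves the problem defining $v_p(x)$ to expected objective error $\delta$ with $O(m^2T^2/\delta^2)$ samples from $p(\cdot\mid x)$.

### 4.3 NO TRACTABLE COST-WEIGHTED LOSS HAS A FULLY POLYNOMIAL CONSTANT

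We next ask whether another loss could make $C$ polynomial in both $m$ and $1/\varepsilon$. Let $Q=\exp(m^{1/4})$ and $\nu=\exp(-m^{1/20})$. Call a cost-weighted loss *tractable* if it is of either of the following types.

- **Convex.** $\mathcal V$ is a compact convex set of any finite dimension, and each $L(\cdot,U)$ is convex and differentiable. Given $v$, a randomized algorithm evaluates $U$ at most $Q$ times and outputs an affine function $\mathcal V\to[-Q,Q]$. The mean of this function is uniformly within $\nu$ of the tangent to $L(\cdot,U)$ at $v$.
- **Proper.** $\mathcal V=\mathcal U$, and $L(U,U)\le L(U',U)$ for all $U,U'$. A randomized algorithm evaluates $U'$ and $U$ at most $Q$ times in total and outputs a number in $[-Q,Q]$ whose mean is within $\nu$ of $L(U',U)$.

For large $m$, DGL with fixed $\varepsilon$ is of the first type. CWCE is of the second type, after rescaling and subtracting a term independent of the prediction. The decision rule $\psi$ is unrestricted.

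**Theorem 4.4** (Exponential Dependence on the Accuracy Is Necessary)**.** *There are absolute constants $c,\varepsilon_0,m_0>0$ with the following property. Let $m\ge m_0$, $0\le\varepsilon\le\varepsilon_0$ and $\mathcal Z=\{z:|z|\le\lfloor m^{3/4}\rfloor\}$. If a tractable cost-weighted loss satisfies Eq. (1), or Eq. (1) with $\sqrt\Delta$ in place of $\Delta$, then*
$$\ln C\ \ge\ c\,\min\{\varepsilon^{-1/3},\,m^{1/40}\}.$$

The greedy algorithm attains $1-1/e$ on these instances with at most $m^2$ evaluations. The lower bound is thus a cost of convexity or propriety. The instances adapt the hidden layers that Li et al. (2020) use to bound the rounds of parallel algorithms. The new step shows that concavity of the minimum risk halves its sensitivity at each layer, however many rounds are allowed.

## 5 CONCLUSION

One convex loss, linear in the realized utilities, aligns predictions with decisions for all monotone submodular utilities. Among tractable cost-weighted losses, the constant ratios attainable with a polynomial regret constant are exactly those below $1-1/e$.

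The results are theoretical, and the degree of our polynomial is too large for a practical guarantee. We have not closed the gap between $\varepsilon^{-1/3}$ and $\widetilde O(\varepsilon^{-3/2}\log m)$ for $\ln C$. Theorem 4.4 also leaves open whether losses that are nonlinear in the realized utilities can do better.

## APPENDIX

Appendix A gives the stochastic gradient procedure, and Appendix B proves the results of Section 4. Products and inequalities between vectors are coordinatewise. We write $\beta(\zeta)=\varphi(\zeta)-\zeta\varphi'(\zeta)$.

## A DGL TRAINING PROCEDURE

**Algorithm 1** Stochastic value and gradient of DGL at $v$, for a realized utility $U$

1. Compute $w_t$ and $\zeta_t$ for $t=1,\dots,T$ by Eq. (3).
2. For each $t$, draw a copy $B_t$ of $B$ and a set $R_t\sim R(B_tw_t)$. Put $\hat g_{t,i}=B_t\big(U(R_t\cup\{i\})-U(R_t)\big)$.
3. Put $\hat G_T=\hat g_T$, and $\hat G_t=\hat g_t+\eta\,\beta(\zeta_{t+1})\hat G_{t+1}$ for $t=T-1,\dots,1$.
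4. Return the value $-\sum_t\eta^tU(R_t)$ and the gradient blocks $-(\eta^t/T)\,\varphi'(\zeta_t)\hat G_t$.

## B PROOFS RELATED TO SECTION 4

### B.1 PROOFS RELATED TO SECTION 4.1

*Proof of Proposition 4.1.* We may assume $b\ge2$. Take disjoint sets $A,A'$ of size $b$. Let
$$U(S)=\frac{|S\cap A|+\min\{|S\cap A'|,k\}}{2b},$$
and define $U'$ by exchanging $A$ and $A'$. Let $q$ and $p$ be point masses at outcomes with utilities $U$ and $U'$.

A uniform $b$-subset $z$ satisfies $\Pr(|z\cap A|>k)\le\binom b{k+1}(b/m)^{k+1}\le1/(k+1)!$, and likewise for $A'$. Thus $U$ and $U'$ differ on at most a fraction $2/(k+1)!$ of the decisions. By symmetry, the two cost profiles have the same normalizer. The excess risk is therefore $\sum_z(2-U(z))\ln\frac{2-U(z)}{2-U'(z)}$, and each term is at most $2\ln2$. This gives the first claim.

Both utilities have optimum $1/2$. Any maximizer $z$ of $U'$ has $|z\cap A|\le k$. Hence $U(z)\le k/b\le2m^{-1/4}$. □

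### B.2 PROOFS RELATED TO SECTION 4.2

Fix $U$, omit it from the notation, and write $g=\nabla\Phi$. Let $O\in\mathcal Z$ be optimal. For $i\in O$, let $\mu_i=U(O\cap[i])-U(O\cap[i-1])\ge0$. Then $\sum_{i\in O}\mu_i=\mathrm{OPT}$, and submodularity gives $U(A)\ge\sum_{i\in A}\mu_i$ for every $A\subseteq O$.

**Lemma B.1.** *For all $w\in\mathbb R_+^m$:*

*(a) $g_i\ge0$, $\partial_jg_i\le0$ for all $i,j$, and $0\le\Phi\le F$. The map $s\mapsto F(sw)$ is concave on $[0,\infty)$ and vanishes at $0$.*

*(b) $\sum_jw_j|\partial_jg_i(w)|\le\rho\,g_i(w)$. Consequently, if $\tau\ge0$ and $w'\ge e^{-\tau}w$, then $g(w')\le e^{\rho\tau}g(w)$.*

*(c) For every $\omega\in[0,1]^O$,* 
$$\sum_{i\in O}\omega_ig_i(w)\ge\sum_{i\in O}\omega_i\mu_i-(1+\eta)\Phi(w).$$

*Proof.* (a) For any set function, differentiation gives
$$\partial_iF(w)=\mathbb E\big[U(R(w)\cup\{i\})-U(R(w))\big].$$
This is nonnegative. Applying the same formula to the nonincreasing set function $S\mapsto U(S\cup\{i\})-U(S)$ gives $\partial_j\partial_iF\le0$, including for $j=i$. These signs pass to $\Phi$, and they imply concavity of $F$ along rays. Jensen's inequality and $\mathbb EB=1$ give $\Phi\le F$.

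(b) Write the density of $B$ as $c_rs^{r-1}$ on $[0,\bar s]$. Then $g_i(w)=c_r\int_0^{\bar s}s^r\partial_iF(sw)\,ds$. Integration by parts gives
$$\sum_jw_j|\partial_jg_i(w)|=-c_r\int_0^{\bar s}s^{r+1}\frac{d}{ds}\big[\partial_iF(sw)\big]ds=\rho\,g_i(w)-c_r\bar s^{\,r+1}\partial_iF(\bar sw)\le\rho\,g_i(w).$$
Thus $\frac d{d\tau}g_i(e^{-\tau}w)\le\rho\,g_i(e^{-\tau}w)$. Since $g$ is nonincreasing, $g(w')\le g(e^{-\tau}w)\le e^{\rho\tau}g(w)$.

(c) For $A\subseteq O$, submodularity and monotonicity give
$$\sum_{i\in A}\partial_iF(w)\ge\mathbb E\,U(R(w)\cup A)-F(w)\ge\sum_{i\in A}\mu_i-F(w).$$
Average over a random $A$ with marginals $\omega$. Then replace $w$ by $Bw$, multiply by $B$, and take expectations:
$$\sum_{i\in O}\omega_ig_i(w)\ge\sum_{i\in O}\omega_i\mu_i-\mathbb E[BF(Bw)].$$
By (a), $F(sw)/s$ is nonincreasing in $s$. So $B$ and $F(Bw)/B$ have nonpositive covariance under the probability measure $\mathbb E[B\,\cdot\,]$. This says that $\mathbb E[BF(Bw)]\le\mathbb E[B^2]\,\Phi(w)\le(1+\eta)\Phi(w)$. □

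**Lemma B.2.** *On $[0,\infty)$,*
$$1\le\beta\le\varphi\le2,\qquad 0<\varphi'\le1,\qquad -\varphi\varphi''\ge2M(\varphi')^2,\qquad 1-\varphi'\le4M\ln\varphi .$$
*Moreover, $\ln\varphi$ is $1$-Lipschitz and $\ln\varphi'$ is $2M$-Lipschitz.*

*Proof.* We have $\varphi'=(1+M\zeta)^{-2}$, $\varphi''=-2M(1+M\zeta)^{-3}$ and $\beta=1+M\zeta^2(1+M\zeta)^{-2}$. These formulas give everything except the bound on $1-\varphi'$. For that bound,
$$1-\varphi'=\frac{M\zeta(2+M\zeta)}{(1+M\zeta)^2}\le2M(\varphi-1),$$
and $\varphi-1\le2\ln\varphi$ because $\varphi\in[1,2]$. □

*Proof of Theorem 4.2.* Let $J(v)=\sum_t\eta^t\Phi(w_t)=-L_{\mathrm{DG}}(v,U)$. All $w_{t,i}$ are at least $\eta/m$, so $J$ is smooth near $P^T$. Recall that $\eta\le1/12$.

**Step 1: The discounted score is concave.** Move $v$ at constant velocity along a segment in $P^T$, and denote derivatives by dots. Put $\xi_{t,i}=\dot w_{t,i}/w_{t,i}$, so that $\xi_{0,i}=0$.

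Fix a coordinate and omit its index. The product $w_{t-1}\zeta_t=v_t/T$ has zero second derivative. Differentiating $w_t=w_{t-1}\varphi(\zeta_t)$ therefore gives
$$\xi_t-\xi_{t-1}=\frac{\varphi'(\zeta_t)}{\varphi(\zeta_t)}\dot\zeta_t,\qquad \ddot w_t=\beta(\zeta_t)\,\ddot w_{t-1}+w_{t-1}\varphi''(\zeta_t)\,\dot\zeta_t^2 .$$
By induction, $\ddot w_t\le0$. Dropping the first term and using Lemma B.2 yields
$$\ddot w_t\le-2M\,w_t(\xi_t-\xi_{t-1})^2. \tag{A.1}$$

Now restore the indices. Symmetry of the Hessian and Lemma B.1(b) give
$$\dot w_t^\top\nabla^2\Phi(w_t)\,\dot w_t\le\sum_{i,j}w_{t,i}w_{t,j}|\partial_jg_i(w_t)|\,\frac{\xi_{t,i}^2+\xi_{t,j}^2}2\le\rho\sum_iw_{t,i}\,g_i(w_t)\,\xi_{t,i}^2 .$$
Let $c_{t,i}=\eta^tw_{t,i}g_i(w_t)\ge0$. The chain rule and Eq. (A.1) give
$$\ddot J\le\sum_i\sum_{t=1}^Tc_{t,i}\big[\rho\,\xi_{t,i}^2-2M(\xi_{t,i}-\xi_{t-1,i})^2\big]. \tag{A.2}$$

Since $w_t\le w_{t+1}\le2w_t$ and $g$ is nonincreasing, $c_{t+1,i}\le2\eta\,c_{t,i}\le c_{t,i}/4$. Summing the inequality $\xi_{t,i}^2\le2\xi_{t-1,i}^2+2(\xi_{t,i}-\xi_{t-1,i})^2$ against these weights gives
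$$\sum_tc_{t,i}\xi_{t,i}^2\le\frac12\sum_tc_{t,i}\xi_{t,i}^2+2\sum_tc_{t,i}(\xi_{t,i}-\xi_{t-1,i})^2 .$$
Hence $\sum_tc_{t,i}\xi_{t,i}^2\le4\sum_tc_{t,i}(\xi_{t,i}-\xi_{t-1,i})^2$. As $2M=4\rho$, Eq. (A.2) gives $\ddot J\le0$. This proves (a).

**Step 2: Each gradient block is close to a greedy direction.** From Eq. (3), $\partial w_t/\partial v_t=\varphi'(\zeta_t)/T$ and $\partial w_t/\partial w_{t-1}=\beta(\zeta_t)$. Therefore
$$\nabla_{v_t}J=\frac{\eta^t}T\,\varphi'(\zeta_t)\sum_{s=t}^T\eta^{s-t}g(w_s)\prod_{j=t+1}^s\beta(\zeta_j).$$
Algorithm 1 evaluates the negative of this expression with each $g(w_s)$ replaced by an unbiased estimate in $[0,2]^m$. Its gradient entries have magnitude at most $2\eta/(1-2\eta)\le1$. Its value estimate is also unbiased and lies in $[-1,0]$. This proves (b).

Put $\tilde g_t(v)=\varphi'(\zeta_t)\,g(w_t)$. Since $0\le g(w_s)\le g(w_t)$ for $s\ge t$ and $1\le\beta\le2$,
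$$\tilde g_t(v)\le\frac T{\eta^t}\nabla_{v_t}J(v)\le\frac{\tilde g_t(v)}{1-2\eta}. \tag{A.3}$$

**Step 3: Small excess risk makes every step nearly greedy.** Fix $v$ and $t$, and let $\Delta=\max J-J(v)$ and $\sigma=\eta/m$. Obtain $v'\in P^T$ from $v$ by replacing $v_t$ with $(1-\sigma)v_t+\sigma\mathbf 1_O$. By concavity,
$$\Delta\ge J(v')-J(v)\ge\sigma\,\langle\nabla_{v_t}J(v'),\mathbf 1_O-v_t\rangle .$$

The replacement leaves $w_{t-1}$ unchanged and moves each $\zeta_{t,i}$ by at most $\sigma m/(T\eta)=1/T$. By Lemma B.2, it changes $w_t$ by a factor within $e^{\pm1/T}$ and $\varphi'(\zeta_t)$ by a factor within $e^{\pm2M/T}$. Lemma B.1(b) and $(\rho+2M)/T\le\eta$ then give
$$e^{-\eta}\tilde g_t(v)\le\tilde g_t(v')\le e^{\eta}\tilde g_t(v).$$
Applying Eq. (A.3) at $v'$, we obtain
$$\frac{e^\eta}{1-2\eta}\langle\tilde g_t(v),v_t\rangle\ge e^{-\eta}\langle\tilde g_t(v),\mathbf 1_O\rangle-\frac{T\Delta}{\sigma\eta^t}.$$
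Since $e^{-2\eta}(1-2\eta)\ge1-4\eta$ and $T/(\sigma\eta^t)\le C$,
$$\langle\tilde g_t(v),v_t\rangle\ge(1-4\eta)\langle\tilde g_t(v),\mathbf 1_O\rangle-C\Delta. \tag{A.4}$$

**Step 4: Damping loses little on average.** Let $d_t=\sum_{i\in O}\mu_i(1-\varphi'(\zeta_{t,i}))\ge0$. Lemma B.2 and $w_{T,i}\le2$ give, for each $i$,
$$\sum_{t=1}^T\big(1-\varphi'(\zeta_{t,i})\big)\le4M\sum_{t=1}^T\ln\frac{w_{t,i}}{w_{t-1,i}}\le4M\ln\frac{2m}\eta\le\eta T .$$
Thus $\frac1T\sum_td_t\le\eta\,\mathrm{OPT}$.

**Step 5: The endpoint has high utility.** Write $\Phi_t=\Phi(w_t)$. We have
$$w_t-w_{t-1}=\frac{v_t}{T(1+M\zeta_t)}\ge\frac{\varphi'(\zeta_t)v_t}T.$$
Because $g$ is nonnegative and nonincreasing, $T(\Phi_t-\Phi_{t-1})\ge\langle\tilde g_t(v),v_t\rangle$.

Put $W=(1-4\eta)\mathrm{OPT}-C\Delta$. If $W<0$, the right side of Eq. (1) is negative and there is nothing to prove. Assume $W\ge0$. Eq. (A.4) and Lemma B.1(c), with $\omega_i=\varphi'(\zeta_{t,i})$, give
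$$T(\Phi_t-\Phi_{t-1})\ge(1-4\eta)\big(\mathrm{OPT}-d_t-(1+\eta)\Phi_t\big)-C\Delta\ge W-d_t-\Phi_t .$$
Rearranging, $(1+1/T)(W-\Phi_t)\le W-\Phi_{t-1}+d_t/T$. We iterate this and use $\Phi_0\ge0$, Step 4, and $(1+1/T)^{-T}\le(1+1/T)/e\le1/e+\eta$. The result is
$$\Phi_T\ge(1-1/e-\eta)W-\eta\,\mathrm{OPT}\ge(1-1/e-5\eta)\mathrm{OPT}-C\Delta .$$
Finally, Eq. (2) and Lemma B.1(a) give
$$\mathbb E\,U(\psi(v))\ge F\Big(\frac{w_T}{1+\eta}\Big)\ge\frac{F(w_T)}{1+\eta}\ge\frac{\Phi_T}{1+\eta}\ge(1-1/e-6\eta)\mathrm{OPT}-C\Delta .$$
This proves (c). □

*Proof of Corollary 4.3.* Apply Theorem 4.2(c) to $U_{q,x}$ and average over $x$. This gives the first bound. By linearity of $L_{\mathrm{DG}}$ in $U$,
$$\mathcal L_{\mathrm{DG}}(p)-\mathcal L_{\mathrm{DG}}(q)=\mathbb E_x\Delta(v_p(x),U_{q,x})\ge0 .$$
Since $\mathcal L_{\mathrm{DM}}(p)\ge\mathcal L_{\mathrm{DM}}(q)$, this difference is at most $(\mathcal L_{\mathrm{joint}}(p)-\mathcal L_{\mathrm{joint}}(q))/\lambda$. □

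### B.3 PROOFS RELATED TO SECTION 4.3

Notation introduced here is local to this subsection. Let $N\le m^{1/40}$ be an integer larger than a suitable absolute constant, so that $m$ is also large. Put
$$b=\lfloor m^{3/4}\rfloor,\qquad K=N^4,\qquad \delta=N^{-4},\qquad \theta=1/32 .$$

**Construction.** Assign each item independently and uniformly to one of the layers $D_1,\dots,D_{N+1}$. Put each item of $D_{N+1}$ into a set $O$ independently with probability $2(N+1)b/m$, so that $\mathbb E|O|=2b$.

Let $h(\zeta)=(1-\zeta/K)_+^K$ and $\kappa(\zeta)=(\zeta-\delta)_+^2$. For $a\in[-1,1]^N$ and $s\in\mathbb R_+^{N+1}$, write $s_0=0$ and $X_t=s_1+\dots+s_t$, and define
$$\Gamma(s)=\sum_{t=1}^Na_te^{-X_t}\kappa(s_t-s_{t-1}),\qquad H(s)=h(X_{N+1})\big(1+\theta\,\Gamma(s)\big).$$
For $S\subseteq[m]$, let $s_t=|S\cap D_t|/b$, $o=|S\cap O|/b$ and $n=(o-\delta)_+$. The utility is
$$U_a(S)=1-(1-n)_+\,H(s_1,\dots,s_N,s_{N+1}-n).$$
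The penalty on consecutive layers follows Li et al. (2020). Our form is affine in $a$ and stays submodular for both signs of each $a_t$. The proof uses both properties.

**Lemma B.3.** *$U_a\in\mathcal U$ for every $a\in[-1,1]^N$, every choice of layers and every $O\subseteq D_{N+1}$.*

*Proof.* Since $\kappa(s_t-s_{t-1})\le s_t^2\le e^{s_t}-1$, telescoping gives $\sum_te^{-X_t}\kappa(s_t-s_{t-1})\le1$. Also $e^{-X_t}\kappa'(s_t-s_{t-1})\le2s_te^{-s_t}\le1$ and $0\le\kappa''\le2$. Each $s_i$ occurs in the arguments of at most two copies of $\kappa$. Hence
$$|\Gamma|\le1,\qquad|\partial_i\Gamma|\le3,\qquad|\partial_j\partial_i\Gamma|\le9 .$$
The first derivatives are continuous, and they are piecewise smooth along coordinate lines.

We have $0\le h\le|h'|\le2h''$ and $h'\le0$. The product rule gives $H\ge0$ and
$$\partial_iH\le-|h'|(1-4\theta)\le0,\qquad \partial_j\partial_iH\ge|h'|\Big(\frac{1-\theta}2-15\theta\Big)\ge0 .$$
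Since $\Gamma$ does not depend on $s_{N+1}$, we also have $-\partial_{N+1}H\ge H$.

With $s'=s_{N+1}-o$, write $1-U_a(S)$ as
$$\Psi(s_1,\dots,s_N,s',o)=\big(1-(o-\delta)_+\big)_+\,H\big(s_1,\dots,s_N,s'+\min\{o,\delta\}\big).$$
Adding an item increases exactly one argument by $1/b$. It suffices to show that, for each argument, $-\partial\Psi$ is nonnegative and nonincreasing in all arguments.

For arguments other than $o$, $-\partial\Psi$ is a product of two nonnegative nonincreasing functions. For $o$, it equals $-\partial_{N+1}H(\dots,s'+o)$ when $o<\delta$, equals $H(\dots,s'+\delta)$ when $\delta<o<1+\delta$, and vanishes when $o>1+\delta$. Each piece is nonnegative and nonincreasing, and both jumps are downward. Finally, $\Psi(0)=1$ and $\Psi\ge0$. □

For $t\le N$, let $\bar U_{a,t}$ be the utility obtained by setting $a_j=0$ for $j\ge t$ and replacing $O$ with $\emptyset$. It belongs to $\mathcal U$. Because $X_{N+1}=|S|/b$, it is determined by $a_1,\dots,a_{t-1}$ and $D_{<t}=(D_1,\dots,D_{t-1})$. Put
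$$p_0=N\exp\big(-\delta^2b^2/(2m)\big)\le N\exp(-m^{3/10}/3).$$

**Lemma B.4.** *If $a_t=0$, then $\Pr\big(U_a(S)\ne\bar U_{a,t}(S)\mid D_{<t}\big)\le p_0$ for every $S$.*

*Proof.* If $|S|\ge(K+1)b$, both values are $1$. For $U_a$, this holds because either $n\ge1$ or $|S|/b-n\ge K$.

Otherwise, the values agree whenever $o\le\delta$ and $s_j-s_{j-1}\le\delta$ for all $t<j\le N$. Given $D_{<t}$, the remaining items are independent and uniform over the remaining layers. For $j>t$, the variable $b(s_j-s_{j-1})$ is therefore a sum of at most $m$ independent centered terms in $[-1,1]$. Similarly, $bo$ is a sum of at most $m$ independent indicators, and
$$\mathbb E[o\mid D_{<t}]\le2(K+1)(N+1)b/m\le\delta/2 .$$
By Hoeffding's inequality, each of the at most $N$ conditions fails with probability at most $\exp(-\delta^2b^2/(2m))$. □

*Proof of Theorem 4.4.* Since $\Delta\le2$, the linear bound implies the square-root bound with constant $\sqrt2\,C$. It suffices to treat the latter. Let $\Lambda(U)=\min_vL(v,U)$, and fix a minimizer $v_U$ for each $U$, with $v_U=U$ in the proper case. The function $\Lambda$ is concave, being a minimum of affine functions. Put $\gamma=2^{-N}$.

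**Step 1: A zero coefficient hides all later layers.** We claim that if $a_t=0$ and $\bar U=\bar U_{a,t}$, then
$$\mathbb E\,|\Lambda(U_a)-\Lambda(\bar U)|\le\gamma,\qquad \mathbb E\,\Delta(v_{\bar U},U_a)\le\gamma. \tag{A.5}$$

Run the algorithm in the definition of tractability on $(v_{\bar U},\bar U)$. Let $\chi$ be the probability, over its internal randomness, that it queries a set on which $U_a$ and $\bar U$ differ. Its queries depend on the layers only through $D_{<t}$, so Lemma B.4 gives $\mathbb E\chi\le Qp_0$. Answering any of its queries by $U_a$ instead changes its mean output by at most $2Q\chi$. Put $E=2Q\chi+2\nu$.

In the convex case, the tangents at $v_{\bar U}$ to $L(\cdot,\bar U)$ and $L(\cdot,U_a)$ thus differ by at most $E$ on $\mathcal V$. The first tangent is at least $\Lambda(\bar U)$ on $\mathcal V$, by optimality of $v_{\bar U}$. The second lies below $L(\cdot,U_a)$, by convexity. Hence
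$$\Lambda(\bar U)-E\le\Lambda(U_a)\le L(v_{\bar U},U_a)\le\Lambda(\bar U)+E .$$
In the proper case, both $L(U_a,U_a)$ and $L(\bar U,U_a)$ are within $E$ of $L(\bar U,\bar U)$, which gives the same inequalities. Eq. (A.5) follows because $2\,\mathbb EE\le4Q^2p_0+4\nu\le\gamma$.

**Step 2: The sensitivity of the minimum risk halves at every layer.** The function $G(a)=\mathbb E\,\Lambda(U_a)$ is concave on $[-1,1]^N$ and takes values in $[-1,1]$. Let
$$\mathcal A_t=\{a\in[-1,1]^N:a_j=1/4\text{ for all }j<t\},\qquad \mathrm{osc}_t=\sup_{\mathcal A_t}G-\inf_{\mathcal A_t}G .$$
Any concave function $k$ on $[-1,1]$ satisfies
$$\tfrac14\big(k(1)-k(0)\big)\le k(1/4)-k(0)\le\tfrac14\big(k(0)-k(-1)\big).$$
For $a\in\mathcal A_{t+1}$, resetting $a_t$ to zero therefore changes $G(a)$ by at most $\mathrm{osc}_t/4$. By Eq. (A.5), the resulting value is within $\gamma$ of $\mathbb E\,\Lambda(\bar U_{a,t})$, which is the same for all $a\in\mathcal A_{t+1}$. Hence $\mathrm{osc}_{t+1}\le\mathrm{osc}_t/2+2\gamma$. Since $\mathrm{osc}_1\le2$,
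$$\mathrm{osc}_N\le2^{2-N}+4\gamma=8\gamma .$$

**Step 3: A prediction that ignores the last layers has tiny excess risk.** Write $a(\tau)=(1/4,\dots,1/4,\tau)$ and $U^*=U_{a(1/4)}$. Let $\bar v$ be the chosen minimizer for $\bar U_{a(0),N}$. It depends only on $D_{<N}$.

The function $\ell(\tau)=\mathbb E\,\Delta(\bar v,U_{a(\tau)})$ is nonnegative, and it equals an affine function of $\tau$ minus $G(a(\tau))$. By Eq. (A.5), $\ell(0)\le\gamma$. The affine part cancels in a second difference, so
$$\mathbb E\,\Delta(\bar v,U^*)\le\ell(1/4)+\ell(-1/4)\le2\ell(0)+2\,\mathrm{osc}_N\le18\cdot2^{-N}. \tag{A.6}$$

**Step 4: Its decision falls short of $1-1/e$.** Let $z=\psi(\bar v)$. Given $D_{<N}$, it is independent of $D_N$, $D_{N+1}$ and $O$. As in Lemma B.4, with probability at least $1-p_0$ the set $z$ has $o\le\delta$ and $s_{N+1}-s_N\le\delta$. On this event,
$$1-U^*(z)=h(X_{N+1})\big(1+\theta\,\Gamma(s)\big),\qquad \Gamma(s)\ge0,\qquad X_{N+1}\le1 .$$

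If $X_{N+1}\le1/2$, this is at least $h(1/2)\ge1/2$. Otherwise, put $d_t=(s_t-s_{t-1}-\delta)_+$ for $t\le N$. Each of $s_1,\dots,s_{N+1}$ is at most $\sum_td_t+(N+1)\delta$. Thus
$$\frac12<(N+1)\sum_td_t+(N+1)^2\delta ,$$
which gives $\sum_td_t\ge1/(8N)$. By Cauchy–Schwarz,
$$\Gamma(s)\ge\frac1{4e}\sum_td_t^2\ge\frac1{256\,eN^3}.$$
Also $h(X_{N+1})\ge h(1)\ge(1-N^{-4})/e$. In both cases, there is an absolute constant $c_1>0$ such that
$$U^*(z)\le1-1/e-c_1N^{-3}.$$

By Hoeffding's inequality, $|O|\ge b$ with probability at least $1-p_0$. In that case, any $b$ items of $O$ have $n=1-\delta$, so $\mathrm{OPT}(U^*)\ge1-\delta$.

**Step 5: The constant must be exponential.** Take
$$N=\big\lfloor\min\{(c_1/(4\varepsilon))^{1/3},\,m^{1/40}\}\big\rfloor,$$
where the first term is infinite if $\varepsilon=0$. This $N$ is large enough when $\varepsilon_0$ is small and $m_0$ is large. Average the assumed guarantee for $(\bar v,U^*)$ over the construction. Step 4, Jensen's inequality and Eq. (A.6) give
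$$C\sqrt{18\cdot2^{-N}}\ \ge\ c_1N^{-3}-\varepsilon-\delta-2p_0\ \ge\ \tfrac12c_1N^{-3}.$$
Hence $\ln C=\Omega(N)$, as claimed. □
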